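# Exactly feasible rounding of low-leverage semidefinite solutions of nonconvex quadratic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a solution of the Shor relaxation of a nonconvex quadratically constrained quadratic program can be rounded with no constraint violation and no loss in the objective. Our hypothesis bounds the *leverage* of the solution, a number computed by linear algebra that extends a quantity of Barvinok and Rudelson. Suppose the leverage is at most $10^{-5}\varepsilon^3$, where $0<\varepsilon\le1$. We prove that the Gaussian distribution defined by the solution, with its covariance multiplied by $1+\varepsilon$, is a mixture of Gaussians centered at feasible points. The centers have exactly the first and second moments prescribed by the solution. Hence the solution is a convex combination of rank-1 feasible solutions, and convex bounds for Gaussian rounding transfer to an exactly feasible rounding.

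For leverage at most $10^{-5}$ and positive definite covariance, we also confine the feasible points to any compact convex set that carries a log-concave distribution with the same mean and a covariance larger by an absolute constant factor. No constant depends on the number of variables or constraints. For constraint matrices with Gaussian eigenvalues and arbitrary fixed eigenvectors, we verify the hypothesis, with high probability and with linearly many constraints, at centered solutions that are supported and well conditioned on the orthogonal complement of the linear terms. The proofs are topological and do not give a polynomial-time sampler.

**Keywords:** quadratically constrained quadratic programming, semidefinite relaxation, randomized rounding, Morse theory.

## 1 Introduction

Consider the quadratically constrained quadratic program (QCQP)

$$\min\ x^TCx+2c^Tx\quad\text{s.t.}\quad x^TA_ix+2a_i^Tx\le b_i\quad\forall\, i=1,\dots,m,\tag{1}$$

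where $x\in\mathbb R^n$ and the symmetric matrices $C,A_i$ may be indefinite. An equation is written as two inequalities. The Shor relaxation of (1) is

$$\min\ C\bullet X+2c^Tx\quad\text{s.t.}\quad A_i\bullet X+2a_i^Tx\le b_i\quad\forall\, i,\qquad X\succeq xx^T.\tag{2}$$

Let $r^*$ be the least rank of $\left(\begin{smallmatrix}1&x^T\\x&X\end{smallmatrix}\right)$ over the optimal solutions of (2).

A feasible solution $(\bar x,X)$ of (2) is usually rounded by sampling from the normal distribution $N(\bar x,S)$, where $S:=X-\bar x\bar x^T$. The sample satisfies the constraints only on average. When they are nonconvex, and especially when they are equations, there is no general way to repair it. We give a condition under which the sample can be replaced by a random point that satisfies every constraint, has the same first two moments, and is nearly Gaussian.

### 1.1 Exactness and rounding

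Barvinok [6] and Pataki [19] showed that $r^*=O(\sqrt m)$ for all data. Burer and Ye [11] sought efficiently checkable conditions on the data that give $r^*=1$, and further conditions appear in [17, 21]. Analyses of randomized rounding apply more broadly, but they typically scale the sample into convex constraints [18] or satisfy equations only approximately [20].

The closest earlier work is that of Barvinok and Rudelson [7]. Let $E_1,\dots,E_m$, $m\ge3$, be symmetric matrices that are orthonormal in the trace inner product. They proved that the equations $x^TE_ix=\operatorname{tr}E_i$ have a solution when $\|\sum_iE_i^2\|\le10^{-6}/m$. For random matrices this allows $m$ of order $\sqrt n$, and they asked whether $m$ can be proportional to $n$. Their theorem produces one solution and involves no objective or side constraints.

We extend their quantity to a *leverage* $\eta(\bar x,X)$ and prove two theorems.

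- **Theorem 1.** If $\eta(\bar x,X)\le10^{-5}\varepsilon^3$ and $0<\varepsilon\le1$, then $N(\bar x,(1+\varepsilon)S)$ is a mixture of Gaussians whose centers are feasible for (1) and have moments $(\bar x,X)$. Rounding therefore loses nothing in any quadratic objective. For any convex function, it does at least as well in expectation as the slightly inflated Gaussian.
- **Theorem 2.** If $\eta(\bar x,X)\le10^{-5}$ and $S\succ0$, the moments $(\bar x,X)$ can be realized by feasible points inside a prescribed compact convex set. The set need only carry a log-concave distribution with mean $\bar x$ and covariance at least an absolute constant times $S$. It may have exponentially small Gaussian measure, as a box does.

In particular, the factor $1/m$ in [7] is unnecessary.

These are existence theorems: the hypothesis is checkable, but we do not know how to find the points efficiently. The constants are not optimized. Also, optimal solutions of (2) often have low rank and large leverage. In that case the theorems must be applied to other feasible solutions, as in Proposition 3.

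### 1.2 Rounding under data randomness

Theorem 3 of [11] asserted that $r^*=1$ with high probability for a class of general QCQPs whose constraint matrices have independent Gaussian eigenvalues. It was withdrawn in [12] and replaced by a theorem for diagonal instances with fixed $m$. Wang and Kılınç-Karzan [21] proved exactness for a model based on the Gaussian orthogonal ensemble, also with fixed $m$.

Section 5 returns to Gaussian eigenvalues with arbitrary eigenvectors. We do not restore the withdrawn assertion. We show that a natural class of well-conditioned solutions has leverage $O((m+\log n)/n)$, so that these solutions can be rounded without loss when $m$ is a small constant multiple of $n$.

### 1.3 Definitions and basic setup

We write $|\cdot|$ for the Euclidean and Frobenius norms and $\|\cdot\|$ for the operator norm. Given $(\bar x,X)$ feasible for (2), define

$$Z(\bar x,X):=\{x:\ x^TA_ix+2a_i^Tx=A_i\bullet X+2a_i^T\bar x\ \ \forall\, i\}.$$

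Every point of this set is feasible for (1).

Factor $S=RR^T$ with $R$ of full column rank, and let $L$ be the span of the pairs

$$\big(R^TA_iR,\ R^T(A_i\bar x+a_i)\big),\qquad i=1,\dots,m.$$

Choose a basis $(E_l,e_l)$, $l=1,\dots,d$, of $L$ that is orthonormal for the inner product $E\bullet E'+2e^Te'$. The *leverage* is

$$\eta(\bar x,X):=\Big\|\sum_{l=1}^d\big(E_l^2+e_le_l^T\big)\Big\|.\tag{3}$$

It does not depend on the basis, on $R$, on $b$, or on the objective. The case $S=0$ is trivial, and we exclude it. The vectors $e_l$ vanish when $S(A_i\bar x+a_i)=0$ for all $i$, for example when $\bar x=0$ and the constraints are homogeneous.

By direct substitution, $\bar x+Rx\in Z(\bar x,X)$ if and only if

$$r_l(x):=x^TE_lx+2e_l^Tx-\operatorname{tr}E_l=0\qquad\forall\, l=1,\dots,d.\tag{4}$$

This change of variables reduces our theorems to the *normalized* case, in which $\bar x=0$, $X=I$, and the constraints are (4).

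## 2 Normalized QCQPs

In this section, $Z\subseteq\mathbb R^n$ is the solution set of (4) and $\eta$ is the norm in (3). We fix $\delta$ with

$$0<\delta\le1/12,\qquad \eta\le\delta^3/50.\tag{5}$$

We will construct a regularized Lagrangian whose relevant critical points all have more descent directions than there are constraints. A sphere of multipliers can then flow past the critical points, and a degree argument produces a point of $Z$. Studying quadratic maps through the inertia of their linear combinations goes back to Agrachev [1]. The use of index bounds is in the tradition of [2], and a similar degree argument yields spherical designs in [9].

### 2.1 A deformation lemma

The following is a standard type of statement in Morse theory.

**Lemma 1.** *Let $F,s$ be smooth functions on an open set $\mathcal U\subseteq\mathbb R^D$, and suppose $\mathcal K:=\{F\le F_0,\ s\le s_0\}$ is compact. Assume that*

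*(i) $\nabla F^T\nabla s<0$ on $\mathcal K\cap\{s=s_0\}$;*

*(ii) $\nabla^2F$ has at least $d+1$ negative eigenvalues at every critical point of $F$ in $\mathcal K$.*

*Then every smooth map $\phi$ from the $d$-sphere into $\{F<F_0,\ s<s_0\}$ is homotopic in $\mathcal U$ to a map into $\{s=s_0\}$.*

*Proof.* By Sard's theorem, there is an arbitrarily small linear perturbation $\tilde F$ of $F$ whose critical points are nondegenerate. Since $\mathcal K$ is compact, we may assume that (i) and (ii) hold for $\tilde F$ on $\mathcal K$. We may also assume that $\tilde F$ is smaller on the image of $\phi$ than anywhere on $\mathcal K\cap\{F=F_0\}$.

A trajectory of $-\nabla\tilde F$ that starts near the image of $\phi$ then stays in $\mathcal K$ until it meets $\{s=s_0\}$. If it never does, it converges to one of the finitely many critical points in $\mathcal K$. By (ii) and the stable manifold theorem, the starting points of such trajectories lie in countably many submanifolds of dimension at most $D-d-1$.

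The translations that make the image of $\phi$ meet one of these submanifolds form a smooth image of a manifold of dimension at most $D-1$, which has measure zero. So after a small translation of $\phi$, every trajectory from its image reaches $\{s=s_0\}$. By (i), it does so transversally, and hence the hitting time is continuous. Following each trajectory up to that time gives the homotopy. $\square$

### 2.2 The main lemma

We allow auxiliary variables $x'\in\mathbb R^p$, $p\ge0$, and write $\zeta=(x,x')$. Let $\Omega\subseteq\mathbb R^n\times\mathbb R^p$ be open and convex, and let $V,u$ be smooth functions on $\Omega$. We call $(\Omega,V,u)$ *admissible* if the following hold.

- **(A1)** The sublevel sets of $V$ are compact subsets of $\Omega$.
- **(A2)** Some $\zeta_0=(0,x_0')\in\Omega$ has $V(\zeta_0)\le\delta/4$ and $u(\zeta_0)=0$.
- **(A3)** For each $\zeta=(x,x')\in\Omega$, there is a subspace $N\subseteq\mathbb R^n$ with
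$$(1+9\delta)\operatorname{codim}N+\delta|x|^2\le V(\zeta).$$
Moreover, for each $v\in N$ there is $v'\in\mathbb R^p$ such that, along the curve $(x+tv,\ x'+t^2v')$, the second derivatives at $t=0$ satisfy $u''=0$ and $V''\le(2+\delta)|v|^2$.

In particular, $V\ge0$. Condition (A3) says that the value of $V$ bounds the number of directions in which $V$ is strongly curved.

**Lemma 2.** *Assume (5), and let $(\Omega,V,u)$ be admissible. Let $r_0(x):=x^TE_0x+2e_0^Tx-\operatorname{tr}E_0$ for an arbitrary symmetric $E_0$ and vector $e_0$. For every $\gamma>0$, there is $\zeta=(x,x')\in\Omega$ with $x\in Z$ and $r_0(x)+u(\zeta)\le\gamma$.*

*Proof.* For $y=(y_0,\dots,y_d)$, write $E(y):=\sum_ly_lE_l$ and $e(y):=\sum_ly_le_l$. We identify $w\in\mathbb R^d$ with $(0,w)$. By (3), $|e(w)|^2\le\eta|w|^2$, so orthonormality gives

$$|E(w)|^2\ge(1-2\eta)|w|^2.\tag{6}$$

Thus $E_1,\dots,E_d$ are linearly independent. Taking the trace in (3) gives $d\le2\eta n<n$, so their span omits $hh^T$ for some unit vector $h$. If $E_0$ lies in the span, replace it by $E_0+\gamma hh^T$. This lowers $r_0$ by at most $\gamma$ at any point. It therefore suffices to assume that $y\mapsto E(y)$ is injective and to find a zero of

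$$r(\zeta):=\big(r_0(x)+u(\zeta),\ r_1(x),\dots,r_d(x)\big).$$

*Step 1: a spectral function.* Consider the piecewise linear function with vertices

$$(-1/\delta,\ 0),\qquad\big(1+2\delta,\ -1-\delta(1+2\delta)\big),\qquad(1+3\delta,\ 0),$$

which vanishes outside $[-1/\delta,1+3\delta]$. Let $\chi'$ be its convolution with a smooth, even probability density supported in $[-\delta,\delta]$, and set $\chi(0)=0$. Then $\chi$ is smooth and bounded, $\chi'\le0$, and

$$\chi(\lambda)=-\lambda-\tfrac\delta2\lambda^2\ \text{ on }J:=\big[-\tfrac1{2\delta},\,1+\delta\big],\qquad\chi''\le\frac{1+2\delta}\delta\ \text{ on }\mathbb R.\tag{7}$$

Define $\omega(\lambda):=\lambda\chi'(\lambda)-\chi(\lambda)$, so that $\omega'=\lambda\chi''$. On $J$, we have $\omega=-\delta\lambda^2/2\le0$. To the left of $J$, we have $\chi''\le0$, and hence $\omega\le-1/(8\delta)\le-1$. To the right of $J$,

$$\omega\le\int_0^\infty|\chi'|\le(1+2\delta)(1+4\delta)\le1+7\delta.$$

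Consequently, if a symmetric matrix $H$ has $k$ eigenvalues to the right of $J$ and $k_-$ to the left, then

$$\operatorname{tr}\omega(H)\le(1+7\delta)k-k_-.\tag{8}$$

*Step 2: the Lagrangian.* Put $s(y,\zeta):=y^Tr(\zeta)$ and $\Lambda:=20n$. Let $\beta$ be a smooth convex function that vanishes on $(-\infty,\Lambda]$ and has $\beta(\Lambda+1)\le1$. Define

$$F(y,\zeta):=\operatorname{tr}\chi(E(y))+\tfrac\delta{10}|E(y)|+V(\zeta)-s-\beta(s).$$

This function is smooth on $\mathcal U:=(\mathbb R^{d+1}\setminus\{0\})\times\Omega$ and continuous at $y=0$. We will apply Lemma 1 with $F_0=-\delta/10$ and $s_0=\Lambda+1$.

On $\mathcal K$ we have

$$\tfrac\delta{10}|E(y)|+V(\zeta)\le\Lambda+2+n\sup|\chi|.\tag{9}$$

By (A1) and injectivity, (9) defines a compact subset of $\mathbb R^{d+1}\times\Omega$. Since $F(0,\zeta)=V(\zeta)\ge0$, it follows that $\mathcal K$ is a compact subset of $\mathcal U$.

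The set defined by (9) and $s=s_0$ is compact and does not depend on $\beta$. On it, $y\ne0$ and $\nabla s\ne0$, because $y^T\nabla_ys=s>0$. We may choose $\beta'(\Lambda+1)$ as large as we like, and a large enough value gives condition (i).

*Step 3: bounds at a critical point.* Let $(y,\zeta)\in\mathcal K$ be critical, and put $H:=E(y)$ and $\tau:=1+\beta'(s)\ge1$. The derivative of $F(ty,\zeta)$ at $t=1$ vanishes:

$$\operatorname{tr}\big(H\chi'(H)\big)+\tfrac\delta{10}|H|-\tau s=0.$$

Subtracting the definition of $F$ gives the identity

$$V(\zeta)+\big(s\beta'(s)-\beta(s)\big)-F=\operatorname{tr}\omega(H).$$

Convexity gives $s\beta'(s)-\beta(s)\ge\Lambda(\tau-1)$, and $F<0$. Hence, by (8),

$$V(\zeta)+\Lambda(\tau-1)+k_-<(1+7\delta)k\le2k.\tag{10}$$

It follows that $k\ge1$, $|H|>1$, $k_-\le2k$ and $\tau\le1.1$.

Let $N$ be the subspace from (A3). Let $U$ be its intersection with the span of the eigenvectors of $H$ whose eigenvalues exceed $1+\delta$. By (A3) and (10),

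$$(1+9\delta)(k-\operatorname{codim}N)>2\delta k+\delta|x|^2.$$

Since $1+9\delta\le2$, we conclude that

$$\tfrac\delta2\big(k+|x|^2\big)<\dim U\le k.\tag{11}$$

*Step 4: counting descent directions.* Take $w\in\mathbb R^d$ and $v\in U$, and abbreviate $E=E(w)$ and $e=e(w)$. Let $\mathcal H(w,v)$ be the Hessian form of $F$ in the direction $\big((0,w),(v,0)\big)$. At a critical point, it may be computed along any curve with this tangent. We use $(y+tw,\ x+tv,\ x'+t^2v')$, with $v'$ from (A3).

In an eigenbasis of $H$, the Daleckii–Krein formula [8, Chapter V] gives

$$\frac{d^2}{dt^2}\operatorname{tr}\chi(H+tE)\Big|_{t=0}=\sum_{i,j}\frac{\chi'(\lambda_i)-\chi'(\lambda_j)}{\lambda_i-\lambda_j}\,E_{ij}^2,$$

where the quotient means $\chi''(\lambda_i)$ if $\lambda_i=\lambda_j$. Let $P$ project onto the eigenvectors with eigenvalues outside $J$, so that $\operatorname{rank}P\le3k$. By (7), the sum is at most

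$$-\delta|E|^2+\frac{2(1+\delta)^2}\delta|PE|^2\le-\delta|E|^2+\frac5{2\delta}|PE|^2.$$

The norm term in $F$ contributes at most $\frac\delta{10}|E|^2$, since $|H|>1$. Because $u''=0$ and $\beta''\ge0$, the remaining terms contribute at most

$$(2+\delta)|v|^2-2\tau v^THv-4\tau v^T(Ex+e)\le-\delta|v|^2-4\tau v^T\Pi(Ex+e),$$

where $\Pi$ projects onto $U$. Completing the square and using (6), we obtain

$$\mathcal H(w,v)\le-\tfrac34\delta|w|^2+B(w)-\delta\Big|v+\frac{2\tau}\delta\Pi(Ex+e)\Big|^2,\tag{12}$$

where $B$ is the positive semidefinite quadratic form

$$B(w):=\frac5{2\delta}|PE(w)|^2+\frac5\delta\big|\Pi\big(E(w)x+e(w)\big)\big|^2.$$

The leverage bounds the trace of $B$. Indeed, (3) gives

$$\sum_{l=1}^d|PE_l|^2\le3k\eta,\qquad\sum_{l=1}^d|E_lx|^2\le\eta|x|^2,\qquad\sum_{l=1}^d|\Pi e_l|^2\le k\eta,$$

so $\operatorname{tr}B\le18\eta(k+|x|^2)/\delta$. By (5) and (11), the number of eigenvalues of $B$ that are at least $\frac34\delta$ is at most

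$$24\eta\,(k+|x|^2)/\delta^2\le0.48\,\delta\,(k+|x|^2)<\dim U.$$

Let $W\subseteq\mathbb R^d$ be spanned by the other eigenvectors of $B$. By (12), $\mathcal H$ is negative definite on $W\times U$, which has dimension at least $d+1$. This proves condition (ii).

*Step 5: the degree argument.* Let $\phi$ parametrize the $d$-sphere $\{(y,\zeta_0):|E(y)|=1\}$. On it, the eigenvalues of $E(y)$ lie in $J$, and $s=-\operatorname{tr}E(y)\le\sqrt n<\Lambda$. By (7) and (A2),

$$F=-\tfrac\delta2+\tfrac\delta{10}+V(\zeta_0)<F_0.$$

Lemma 1 deforms $\phi$ into a map $\theta\mapsto(y(\theta),\zeta(\theta))$ with $y(\theta)^Tr(\zeta(\theta))>0$ for all $\theta$.

The deformation takes place in $\mathcal U$, so $y(\cdot)$ is not null-homotopic in $\mathbb R^{d+1}\setminus\{0\}$. The segment from $y(\theta)$ to $r(\zeta(\theta))$ avoids the origin, so $r\circ\zeta$ is not null-homotopic either. Since $\Omega$ is convex, $r$ must vanish somewhere in $\Omega$. $\square$

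## 3 General QCQPs

Our first application of Lemma 2 takes a covariance matrix $\Sigma$ as the auxiliary variable. A step $tv$ in the mean is paired with a step $-t^2vv^T$ in the covariance, as in stochastic localization [14].

**Theorem 1.** *Let $0<\varepsilon\le1$, and let $(\bar x,X)$ be feasible for (2) with $\eta(\bar x,X)\le10^{-5}\varepsilon^3$. Then there is a random pair $(\xi,\Sigma)$, with $0\preceq\Sigma\preceq(1+\varepsilon)S$, such that*

*(a) $\xi\in Z(\bar x,X)$ almost surely;*

*(b) $\mathbb E\xi=\bar x$ and $\mathbb E\xi\xi^T=X$;*

*(c) if $g\sim N(0,I)$ is independent of $(\xi,\Sigma)$, then $z:=\xi+\Sigma^{1/2}g$ has distribution $N(\bar x,(1+\varepsilon)S)$.*

*Proof.* We may assume the problem is normalized. Put $\delta:=\varepsilon/12$. Then (5) holds, because $50\cdot12^3<10^5$.

For a polynomial $f$, define

$$u_f(x,\Sigma):=\mathbb Ef(x+\Sigma^{1/2}g)=\exp\big(\tfrac12\Sigma\bullet\nabla^2\big)f(x).$$

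This is a polynomial in $(x,\Sigma)$. Its derivative in $\Sigma$ along $vv^T$ equals $\frac12v^T\nabla_x^2u_f\,v$. Therefore its second derivative along the curve

$$(x+tv,\ \Sigma-t^2vv^T)\tag{13}$$

vanishes at $t=0$.

Write $T:=(1+\varepsilon)I-\Sigma$ and $\Omega:=\{(x,\Sigma):\Sigma\succ0,\ T\succ0\}$. For $0<\mu\le\delta^2/2$, set

$$V:=\delta|x|^2+(1-\delta)\operatorname{tr}T-\mu\log\det(\Sigma/2)-\mu\log\det(T/2).$$

Each of the four terms is nonnegative, and (A1) holds. Given a sufficiently small $\gamma>0$, put $\zeta_0:=(0,(1+\varepsilon-\gamma)I)$ and $u:=u_f-u_f(\zeta_0)$. Then (A2) holds once $\mu$ is small enough.

For (A3), let $N$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues at least $\delta$. On $N^\perp$, the eigenvalues of $T$ exceed $1+11\delta$. Since $(1-\delta)(1+11\delta)\ge1+9\delta$, the inequality in (A3) follows. For $v\in N$, along (13) we have

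$$V''=2|v|^2+2\mu\,v^T(\Sigma^{-1}-T^{-1})v\le(2+\delta)|v|^2.$$

So $(\Omega,V,u)$ is admissible.

Let $\mathcal Z:=\{(x,\Sigma):x\in Z,\ 0\preceq\Sigma\preceq(1+\varepsilon)I\}$. Applying Lemma 2 with $e_0=0$ and letting $\gamma\to0$, we find that

$$\inf_{(x,\Sigma)\in\mathcal Z}\Big\{E_0\bullet(xx^T-I)+u_f(x,\Sigma)-u_f\big(0,(1+\varepsilon)I\big)\Big\}\le0\tag{14}$$

for every symmetric $E_0$ and every polynomial $f$.

For an integer $q\ge1$, let $\Phi_q(x,\Sigma)$ list the entries of $xx^T-I$, together with the differences $u_f(x,\Sigma)-u_f(0,(1+\varepsilon)I)$ for all monomials $f$ of degree at most $q$. By (14) and separation, the origin lies in the closed convex hull of $\Phi_q(\mathcal Z)$. So there is a finitely supported probability measure $\pi_q$ on $\mathcal Z$ with $|\int\Phi_q\,d\pi_q|\le1/q$.

By Jensen's inequality, $|x|^{2j}\le\mathbb E|x+\Sigma^{1/2}g|^{2j}$. Hence each moment of $\pi_q$ stays bounded as $q\to\infty$. A subsequence therefore converges weakly to a probability measure $\pi$ on the closed set $\mathcal Z$, and the integrals of all polynomials converge along it.

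Let $(\xi,\Sigma)$ have law $\pi$. Then (a) holds, $\mathbb E\xi\xi^T=I$, and $z$ has all the moments of $N(0,(1+\varepsilon)I)$. A Gaussian distribution is determined by its moments, which gives (c). Finally, $\mathbb E\xi=\mathbb Ez=0$. $\square$

Since $\mathbb E[z\mid\xi,\Sigma]=\xi$, Theorem 1 implies

$$\mathbb E(z-\xi)(z-\xi)^T=\varepsilon S,\qquad\mathbb Ef(\xi)\le\mathbb Ef(z)\quad\text{for every convex }f:\mathbb R^n\to\mathbb R.\tag{15}$$

Thus the feasible point is close to the Gaussian one in every direction. The second property is a counterpart, for quadratic equations, of the subgaussian signings associated with Banaszczyk's theorem [4, 13].

**Remark.** Some constant bound on the leverage is necessary. For the single equation $x_1=0$, the solution $(0,I)$ has leverage $1/2$, and (a) and (b) cannot both hold. For homogeneous constraints, the equations $x_1^2=x_2^2=1$ and $x_1x_2=0$ have no solution, while $(0,I)$ has leverage $3/2$. We do not claim that the exponent of $\varepsilon$ is optimal.

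### 3.1 Exactness and rank

**Corollary 1.** *Let $(\bar x,X)$ be feasible for (2) with $\eta(\bar x,X)\le10^{-5}$. Then $(\bar x,X)$ is a convex combination of pairs $(x,xx^T)$ with $x$ feasible for (1). In particular, the optimal value of (1) is at most $C\bullet X+2c^T\bar x$. If $(\bar x,X)$ is optimal for (2), then $r^*=1$.*

*Proof.* Apply Theorem 1 with $\varepsilon=1$. In finite dimensions, the mean of a distribution on a set lies in the convex hull of that set. At least one pair in the combination has objective value no larger than that of $(\bar x,X)$. $\square$

**Proposition 1.** *Suppose all $a_i=0$ and $(0,X)$ is feasible for (2). For every positive integer $r\ge10^5\eta(0,X)$, the matrix $X$ is a convex combination of positive semidefinite matrices $X'$ of rank at most $r$ with $A_i\bullet X'=A_i\bullet X$ for all $i$.*

*Proof.* Consider the matrices $I_r\otimes A_i$ and the covariance $I_r\otimes X/r$ on $\mathbb R^{nr}$. The matrices $I_r\otimes E_l/\sqrt r$ form an orthonormal basis for (3), so the leverage is $\eta(0,X)/r$. Theorem 1 gives $\xi=(\xi_1,\dots,\xi_r)$. The matrix $X':=\sum_j\xi_j\xi_j^T$ satisfies the equations and has mean $X$. $\square$

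### 3.2 Additional convex constraints

Constraints that can be handled through (15) need not be counted in the leverage. As an example, the logarithmic bound of Nemirovski, Roos and Terlaky [18] survives the addition of indefinite constraints of low leverage.

**Proposition 2.** *Let $P_1,\dots,P_M\succeq0$ have a positive definite sum, and let*

$$v^*:=\max\{x^TCx:\ x^TA_ix\le0\ \ \forall\, i,\quad x^TP_jx\le1\ \ \forall\, j\}.$$

*Suppose $(0,X)$ is feasible for the Shor relaxation and has leverage at most $10^{-5}$ with respect to the $A_i$ alone. Then $C\bullet X\le8\log(2M)\,v^*$.*

*Proof.* Let $f(x):=\max_jx^TP_jx$, and take $\xi$ from Theorem 1 with $\varepsilon=1$. We have $v^*\ge0$, and by homogeneity $\xi^TC\xi\le v^*f(\xi)$.

For $h\sim N(0,X)$, each $h^TP_jh$ is a combination of squared standard normals with nonnegative weights of sum at most 1. By convexity, $\mathbb E\exp(h^TP_jh/4)\le\sqrt2$, and so $\mathbb Ef(h)\le4\log(2M)$. Now (15) gives $C\bullet X\le v^*\,\mathbb Ef(\xi)\le2v^*\,\mathbb Ef(h)$. $\square$

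### 3.3 Conditioning and the relaxation gap

A leverage bound at one matrix extends to all comparable matrices.

**Lemma 3.** *Suppose $X_0\succeq0$ satisfies $X_0a_i=0$ for all $i$. If $tX_0\preceq X\preceq\kappa tX_0$ for some $t>0$, then $\eta(0,X)\le\kappa^2\eta(0,X_0)$.*

*Proof.* The two matrices have the same range, and the linear terms vanish on it. After restricting to that range and changing variables, we may assume $X_0=I$ and $t=1$.

Put $R:=X^{1/2}$, and choose matrices $G_l$ in the span of the $A_i$ so that the $RG_lR$ form an orthonormal basis for (3) at $X$. Since $|G|\le|RGR|$ for every $G$, the matrix that expresses the $G_l$ in an orthonormal basis $E_l$ at $I$ has operator norm at most 1. Hence, for every $v$,

$$\sum_l|RG_lRv|^2\le\kappa\sum_l|E_lRv|^2\le\kappa^2\eta(0,I)\,|v|^2.\qquad\square$$

**Proposition 3.** *Let $v_1$ and $v_2$ be the optimal values of (1) and (2). Suppose $(0,X_0)$ is feasible for (2), with $X_0a_i=0$ for all $i$. Suppose also that (2) has an optimal solution $(0,X^*)$ with $X^*\preceq\kappa X_0$, where $\kappa\ge1$. If $t:=317\kappa\sqrt{\eta(0,X_0)}$ lies in $(0,1]$, then*

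$$v_1-v_2\le t\,(C\bullet X_0-v_2).$$

*Proof.* Put $X:=(1-t)X^*+tX_0$. Then $(0,X)$ is feasible and $tX_0\preceq X\preceq\kappa X_0$. By Lemma 3, $\eta(0,X)\le317^{-2}<10^{-5}$. Apply Corollary 1. $\square$

## 4 QCQPs over Convex Sets

Gaussian rounding is poorly suited to some convex sets. To contain a standard Gaussian vector with constant probability, a cube needs side length of order $\sqrt{\log n}$. We avoid this loss by building $V$ from the Cramér transform of a distribution on the set. For the uniform distribution, this transform is the entropic barrier of [10].

**Lemma 4.** *Consider the normalized system (4) with $\eta\le10^{-5}$. Let $\nu$ be a probability measure with mean zero on a compact convex set $K\subset\mathbb R^n$. Suppose that, for every $1\le j\le n$, the projection of $\nu$ onto every $j$-dimensional subspace has a density bounded by $16^{-j}$. Then*

$$(0,I)\in\operatorname{conv}\{(x,xx^T):x\in Z\cap K\}.$$

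*Proof.* Let $\Omega\subseteq K$ be the interior of the convex hull of the support of $\nu$, and define

$$\psi(x):=\sup_\theta\Big\{\theta^Tx-\log\int e^{\theta^Tz}\,d\nu(z)\Big\}.$$

We use standard facts about exponential families [5, Chapter 9]. Each $x\in\Omega$ is the mean of a unique probability measure $\nu_x\propto e^{\theta^Tz}\nu$. The function $\psi$ is smooth on $\Omega$, with $\nabla^2\psi(x)=\operatorname{Cov}(\nu_x)^{-1}$, and $\psi(x)$ is the relative entropy of $\nu_x$ with respect to $\nu$. In particular, $\psi(0)=0$.

Since $\nu$ gives no mass to hyperplanes, a supporting or separating direction shows that $\psi=+\infty$ outside $\Omega$. As $\psi$ is lower semicontinuous, its sublevel sets are compact subsets of $\Omega$.

Take $\delta=1/12$, $p=0$, $u=0$ and $V:=\delta|x|^2+2\psi$. Then (5), (A1) and (A2) hold. For (A3), let $N$ be spanned by the eigenvectors of $\operatorname{Cov}(\nu_x)$ with eigenvalues at least 2, and put $j:=\operatorname{codim}N$. For $v\in N$,

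$$V''\le(2\delta+1)|v|^2\le(2+\delta)|v|^2.$$

The projection of $\nu_x$ onto $N^\perp$ has covariance at most $2I$, so its differential entropy is at most $\frac j2\log(4\pi\mathrm e)$. Relative entropy does not increase under projection. The density bound therefore gives

$$\psi(x)\ge j\log16-\tfrac j2\log(4\pi\mathrm e)\ge j.$$

Thus $V\ge\delta|x|^2+2j$, and (A3) holds.

By Lemma 2, every function $E_0\bullet(xx^T-I)+2e_0^Tx$ has infimum at most zero on the compact set $Z\cap K$. The conclusion follows by separation. $\square$

Two published results supply the density bound.

- **Slicing.** There is an absolute constant $L_0$ such that every log-concave probability density on $\mathbb R^j$ with covariance $\Sigma$ is bounded by $L_0^j(\det\Sigma)^{-1/2}$. This is the theorem of Klartag and Lehec [16], in its equivalent form for densities [15].
- **Cube sections.** Every section of a unit cube by an affine subspace of codimension $j$ has volume at most $2^{j/2}$. Ball [3] proved this for central sections, which are the largest by the Brunn–Minkowski inequality.

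**Theorem 2.** *Let $\Gamma:=(16L_0)^2$. Let $(\bar x,X)$ be feasible for (2), with $S\succ0$ and $\eta(\bar x,X)\le10^{-5}$. Let $K$ be either*

*(a) a compact convex set carrying a log-concave distribution with mean $\bar x$ and covariance at least $\Gamma S$; or*

*(b) a box $\{x:|x_i-\bar x_i|\le12\sigma_i\ \forall\, i\}$, where $\sigma_i>0$ and $S\preceq\operatorname{Diag}(\sigma_1^2,\dots,\sigma_n^2)$.*

*Then $(\bar x,X)$ is a convex combination of pairs $(x,xx^T)$ with $x\in K\cap Z(\bar x,X)$. In particular, (1) has a feasible point in $K$ with objective value at most $C\bullet X+2c^T\bar x$.*

*Proof.* We normalize by $x\mapsto R^{-1}(x-\bar x)$ and verify the hypothesis of Lemma 4.

In case (a), the normalized distribution has covariance at least $\Gamma I$. Each $j$-dimensional projection is log-concave and also has covariance at least $\Gamma I$. So its density is at most $L_0^j\Gamma^{-j/2}=16^{-j}$.

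In case (b), the normalized uniform distribution on $K$ is the law of $Gz$, where $z$ is uniform on $[-12,12]^n$ and $G:=R^{-1}\operatorname{Diag}(\sigma)$ has singular values at least 1. The $j$-dimensional projections of $z$ have density at most $(\sqrt2/24)^j\le16^{-j}$. A projection of $Gz$ is the image of a projection of $z$ under a $j\times j$ matrix with singular values at least 1, so it obeys the same bound. $\square$

**Remark.** The number of inequalities that define $K$ plays no role. For example, let $K$ be any convex body with barycenter 0, and let $S_K$ be the covariance of the uniform distribution on it. Suppose the forms $x^TA_ix$ have average zero over $K$ and leverage at most $10^{-5}$ at $(0,S_K)$. Apply Theorem 2 with $X=S_K/\Gamma$. For every $C$, the forms then have a common zero in $K$ at which $x^TCx$ is at least $1/\Gamma$ times its average over $K$.

## 5 Random General QCQPs

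We now bound the leverage when the constraint matrices have Gaussian eigenvalues. The eigenvectors are unrestricted, so diagonal instances are included.

**Theorem 3.** *Let $1\le m\le n/1000$. Fix orthogonal matrices $Q_i$ and vectors $a_i$, and let $P$ project onto the orthogonal complement of $a_1,\dots,a_m$. Set $A_i:=Q_iD_iQ_i^T$, where the $D_i$ are diagonal and all their diagonal entries are independent standard Gaussians. Add the constraint $x^Tx\le\rho^2$ to (1). With probability tending to 1 as $n\to\infty$,*

$$\eta(0,X)\le\frac{50\,\kappa^2(m+\log n)}n$$

*simultaneously for all $t>0$, $\kappa\ge1$ and $X$ with $tP\preceq X\preceq\kappa tP$.*

*Proof.* By Lemma 3, it suffices to treat $X=P$. For $y\in\mathbb R^{m+1}$, put

$$G(y):=P\Big(y_0I+\sum_{i=1}^my_iA_i\Big)P.$$

If $q_1,\dots,q_n$ are the columns of $Q_i$, then $\mathbb E|PA_iP|^2=\sum_j|Pq_j|^4$. By Cauchy–Schwarz, this lies between $(n-m)^2/n$ and $n$. The same bounds therefore hold for $\mathbb E|G(y)|^2$ when $|y|=1$.

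For fixed unit $y$, the norm $|G(y)|$ is a 1-Lipschitz function of the Gaussian entries. By Gaussian concentration, for large $n$ it lies in $[0.8\sqrt n,\,1.2\sqrt n]$ except with probability $2\mathrm e^{-n/100}$. Take a union bound over a $\frac14$-net of the unit sphere with at most $9^{m+1}$ points. With probability tending to 1, the map $G$ has operator norm at most $1.6\sqrt n$, and hence

$$|G(y)|\ge0.4\sqrt n\,|y|\qquad\forall\, y.$$

On this event, the Gram matrix of $P,PA_1P,\dots,PA_mP$ is at least $0.16nI$. Orthonormalizing these matrices gives

$$\eta(0,P)\le\frac{\|P+\sum_i(PA_iP)^2\|}{0.16\,n}\le\frac{1+\|\sum_iA_i^2\|}{0.16\,n}.$$

Finally, $\mathbb E\exp(A_i^2/4)=\sqrt2\,I$. Applying the Golden–Thompson inequality $m$ times gives $\mathbb E\operatorname{tr}\exp(\sum_iA_i^2/4)\le n2^{m/2}$. By Markov's inequality, $\|\sum_iA_i^2\|\le2m+8\log n$ with probability at least $1-1/n$, and the bound follows. $\square$

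**Remark.** The event in Theorem 3 does not involve $C$, $c$, $b$ or $\rho$, so these may be chosen after the constraints are drawn. Theorem 1 then applies to every feasible $(0,X)$ of the stated form whenever

$$m+\log n\le2\cdot10^{-7}\,\varepsilon^3n/\kappa^2.$$

If $(0,tP)$ is feasible and (2) has an optimal solution $(0,X^*)$ with $X^*\preceq\kappa tP$, then Proposition 3 bounds the relative gap by $O\big(\kappa\sqrt{(m+\log n)/n}\big)$, once this quantity is small. For bounded $\kappa$, the bound tends to zero throughout the range $m=o(n)$.
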